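# Iterative ADP With a Delayed Actor for Discrete-Time Nonlinear Systems: An Exact Convergence Condition on Periodic Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies iterative adaptive dynamic programming (ADP) in which the critic is updated at all states simultaneously, but iteration $i$ uses the control law that is greedy for an older critic $\tau(i)$, at a bounded lag. The plants are deterministic and undiscounted and satisfy the usual inequality $J^*(F(x,u))\le\gamma U(x,u)$. The decisive condition is that, for some integer $p\ge1$, every $\tau(i)$ equals $i$, $i-p$, or $\tau(i-p)$. Suppose it holds, and either the initialization is monotone or the plant is uniformly controllable in finite time. Then, for small relative approximation errors, the critics approach the optimum geometrically, up to a term proportional to the error. If a periodic schedule violates the condition, the exact iteration cycles on some piecewise linear plant, and no error bound uniform over the plants exists. In particular, an actor that is refreshed every $m$ iterations and delivered $L$ iterations late is safe in this sense if and only if $m=1$ or $L\le1$. Finally, any two distinct positive lags can be scheduled so that the critic diverges exponentially on a controllable linear system with quadratic utility.

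**Index Terms**—Actor–critic methods, adaptive dynamic programming, approximation errors, delays, optimal control, value iteration.

## I. INTRODUCTION

Value iteration is one of the basic algorithms of adaptive dynamic programming. An action network computes the control law that is greedy for the current critic, and a critic network evaluates that law for one step. Convergence of the exact recursion for undiscounted nonlinear problems was established in [2] and [3]. Liu and Wei [1] allowed each critic to exceed its target by a factor $\sigma$. They bounded the iterates by a multiple of the optimal cost when $\sigma<1+1/\gamma$, where $\gamma$ is the constant of Assumption 2 below. Stability and near-optimality of inexact or truncated value iteration were developed further in [4]–[6].

These analyses give the action network the newest critic. The implementation in [1] is different: the critic target in [1, eq. (51)] uses $\hat V_i$, while the action target in [1, eq. (64)] is greedy for $\hat V_{i-1}$. Whether or not this lag was intended, lags arise whenever the two networks are trained in parallel. This raises the question studied here. *Which patterns of actor delay preserve convergence, and which preserve an error bound like that of [1]?*

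The closest earlier work concerns two other situations. In modified policy iteration, a law is installed without delay and then reused, and discounted problems converge [7]–[9]. In asynchronous policy iteration, different states are updated at different times. Williams and Baird [10] showed that this scheme can cycle and that a monotone initialization prevents cycling. Bertsekas and Yu [11] changed the update so that it converges under general asynchrony and delays. For linear quadratic problems, Na and Lee [12] recently proved convergence for an actor that takes small gradient steps on the current critic. None of these results determines which delays the unmodified, simultaneous iteration tolerates.

This paper settles that question for periodic schedules. First, a combinatorial condition called coherence is introduced. Under either of two hypotheses on the start or the plant, it yields geometric convergence and a linear bound for small errors. Second, every incoherent periodic schedule is shown to produce a cycle, even from a monotone initialization, and to amplify errors without a uniform bound. Third, a sharp threshold on the constants of [1] is found below which the exact iteration converges for all schedules. Finally, divergence is shown to occur in linear quadratic problems.

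Section II states the problem. Section III contains the main results. Section IV applies them to common training arrangements, Section V works through two examples, and Section VI concludes.

## II. PROBLEM STATEMENT

Consider the plant and performance index

$$x_{k+1}=F(x_k,u_k),\qquad J=\sum_{k=0}^\infty U(x_k,u_k),$$

with states and controls in Euclidean spaces. Let $J^*(x)$ be the infimum of $J$ from the initial state $x$. For a control law $v$ and a function $V\ge0$, write

$$T_vV(x)=U(x,v(x))+V(F(x,v(x))),\qquad TV=\inf_vT_vV .$$

Then $TJ^*=J^*$. A law $v$ is *greedy* for $V$ if $T_vV=TV$. As in [1], greedy laws are assumed to exist for the iterates. Inequalities between functions are pointwise.

*Assumption 1:* $F$ is Lipschitz with $F(0,0)=0$, $U$ is continuous and positive definite, and $J^*$ is finite.

*Assumption 2:* There is $\gamma>0$ such that $J^*(F(x,u))\le\gamma U(x,u)$ for all $x,u$.

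Both assumptions are in force throughout, and we put $\alpha=\gamma/(1+\gamma)$.

*Definition 2.1:* A *schedule* is a map $\tau:\mathbb Z\to\mathbb Z$ whose *lags* $\ell_i=i-\tau(i)$ lie in $\{0,\dots,d\}$ for some $d\ge1$. It is *periodic* if the sequence of lags is periodic. It is *coherent* if there is an integer $p\ge1$ such that

$$\tau(i)\in\{\,i,\ i-p,\ \tau(i-p)\,\}\qquad\text{for all } i. \tag{1}$$

For a coherent schedule, every lag is a multiple of $p$. Indeed, the third alternative in (1) cannot be applied indefinitely, since $\tau(i-jp)\le i-jp$. Hence $p\le d$ unless all lags vanish, in which case we take $p=1$.

## III. PROPERTIES OF THE ITERATIVE ADP ALGORITHM WITH A DELAYED ACTOR

### A. Derivation of the Algorithm

Let initial functions be given with

$$J^*\le V_j\le\delta J^*,\qquad -d\le j\le0 .$$

For each $j$, a greedy law $v_j$ for $V_j$ is selected once. For $i\ge0$, the critic target is $\Gamma_i=T_{v_{\tau(i)}}V_i$, and the next critic is any function satisfying

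$$\sigma^{-1}\Gamma_i\le V_{i+1}\le\sigma\Gamma_i , \tag{2}$$

where $\sigma\ge1$. The iteration is *exact* if $\sigma=1$. A *constant start* means $V_j=V_0$ and $v_j=v_0$ for all $j\le0$.

Two alternative hypotheses will be used.

- **(A) Monotone start.** The start is constant and $TV_0\le V_0$. This is the inequality sought by the initialization $V_0=\theta\Psi$ with large $\theta$ in [1].
- **(B) Uniform finite-time controllability.** There are $\nu$ and $M$ such that every $x$ can be steered to $0$ in $\nu$ steps at cost at most $MJ^*(x)$. Controllable linear systems with positive definite quadratic utility have this property.

The following estimates are the standard ones from [3] and [1].

*Lemma 3.1:* We have $U(x,u)\ge(1-\alpha)J^*(x)$. For $b\ge1$, $0\le e\le1$, and any law $v$,

$$T_v(bJ^*)\le(1+\alpha(b-1))\,T_vJ^*,\qquad T((1-e)J^*)\ge(1-\alpha e)J^* .$$

In particular, $T(bJ^*)\le(1+\alpha(b-1))J^*$.

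*Proof:* Assumption 2 says that $J^*(F)\le\alpha\,(U+J^*(F))$. Combine this with $\inf_u(U+J^*(F))=J^*$. ∎

### B. Convergence Under Coherent Schedules

*Theorem 3.1:* Let $\tau$ be coherent, and let (A) or (B) hold. There are $\sigma_0>1$, $C<\infty$, and $\rho\in(0,1)$ such that, for $1\le\sigma\le\sigma_0$, every solution of (2) satisfies

$$|V_i-J^*|\le C\,(\rho^i+\sigma-1)\,J^*,\qquad i\ge0 . \tag{3}$$

The constants depend only on $\gamma,\delta,d$ under (A), and only on $\gamma,\delta,d,\nu,M$ under (B).

The proof bounds how far the critic can rise over $p$ iterations. For $p=1$, such one-sided comparisons are familiar from modified policy iteration [8], [9], and one is also used in [12].

*Proof:* Assume $\sigma\le2$.

*Step 1: Preliminary bounds.* Since $V_{i+1}\ge\sigma^{-1}TV_i$, Lemma 3.1 and induction give

$$V_i\ge\bigl(1-(1+\gamma)(\sigma-1)\bigr)J^* .$$

This proves the lower half of (3). The lemma also gives $V_i\ge J^*/(2+2\gamma)$.

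Let $b_i,c_i\ge1$ be the least constants with

$$V_i\le b_iJ^*,\qquad V_i\le c_iV_{i-p}.$$

Since $U(x,v_j(x))\le TV_j(x)\le b_jJ^*(x)$, we have

$$b_{i+1}\le2(1+\gamma b_i)\,b_{\tau(i)},\qquad c_i\le(2+2\gamma)b_i .$$

Thus these constants are finite, and for $i\le d$ they are at most some $K=K(\gamma,\delta,d)\ge2$.

Put $i_0=0$ under (A) and $i_0=d$ under (B). Under (A), $c_j=1$ for $j\le0$. Moreover, the definition of $\Gamma_j$ then extends to $j<0$ and gives $\Gamma_j=TV_0\le V_{j+1}$. In both cases, therefore, $\Gamma_{i-p}\le\sigma V_{i+1-p}$ for $i\ge i_0$.

*Step 2: Two consequences of coherence.* For $i\ge i_0$ there is a law $v$ with

$$\Gamma_i\le T_vV_i,\qquad T_vV_{i-p}\le\Gamma_{i-p}.$$

If $\tau(i)=i$, take $v=v_{\tau(i-p)}$. Otherwise take $v=v_{\tau(i)}$. By (1), this law is either greedy for $V_{i-p}$ or is the law used at iteration $i-p$.

Now $T_vV_i\le c_iT_vV_{i-p}-(c_i-1)U(\cdot,v(\cdot))$. By (2) and Lemma 3.1,

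$$c_{i+1}\le\sigma^2c_i-\frac{(1-\alpha)(c_i-1)}{b_{i+1-p}} . \tag{4}$$

Since $p$ divides $\ell_i$, we also have $V_i\le\hat c_iV_{\tau(i)}$, where $\hat c_i=\prod_{0\le j<\ell_i/p}c_{i-jp}$. Hence

$$V_{i+1}\le\sigma\hat c_i\,TV_{\tau(i)} . \tag{5}$$

*Step 3: Uniform bounds.* Choose constants as follows, with $\lambda=\bar c^{\,d+1}$ in each case.

- Under (A), take $\bar c>1$ with $\lambda\alpha<1$, and $\bar b=\max\{\delta,\lambda/(1-\lambda\alpha)\}$.
- Under (B), take $\bar c=K$ and $\bar b=\lambda^\nu\max\{K,M\}$.

Put $\eta=(1-\alpha)/\bar b$. Choose $1<\sigma_0\le\min\{2,\bar c\}$ with $(\sigma_0^2-1)\bar c\le\eta(\bar c-1)$.

We claim that $b_j\le\bar b$ and $c_j\le\bar c$ for all $j$. This holds for $j\le i_0$. Suppose it holds up to $i\ge i_0$. Then (5) gives

$$V_{j+1}\le\lambda TV_{\tau(j)},\qquad i_0\le j\le i. \tag{6}$$

Under (A), it follows that $b_{i+1}\le\lambda(1+\alpha\bar b)\le\bar b$.

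Under (B), substitute (6) into itself, using $T(\lambda V)\le\lambda TV$. If $\nu$ substitutions are possible, then $V_{i+1}\le\lambda^\nu T^\nu V_j\le\lambda^\nu MJ^*$ for some $j$, because $V_j(0)=0$. Otherwise an index at most $d$ is reached first, and $V_{i+1}\le\lambda^\nu KJ^*$. So again $b_{i+1}\le\bar b$.

Finally, (4) gives

$$c_{i+1}-1\le(1-\eta)(c_i-1)+(\sigma^2-1)\bar c\le\bar c-1, \tag{7}$$

which completes the induction.

*Step 4: Rate.* By (7), there is $C_1$ with $\sigma\hat c_i-1\le C_1((1-\eta)^i+\sigma-1)$. Then (5) and Lemma 3.1 yield

$$b_{i+1}-1\le\alpha(b_{\tau(i)}-1)+\bar bC_1\bigl((1-\eta)^i+\sigma-1\bigr).$$

Choose $\rho\in[1-\eta,1)$ with $\rho^{d+1}>\alpha$. For large enough $C$, induction gives $b_i-1\le C(\rho^i+\sigma-1)$. ∎

*Remark 3.1:* If $|V_i-J^*|\le\epsilon J^*$ with $\epsilon<(1-\alpha)/2$, then

$$J^*(F(x,v_i(x)))\le\frac{\alpha+\epsilon}{1-\epsilon}\,J^*(x),$$

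and the factor is less than one. Thus, for $\sigma$ near $1$, all sufficiently late laws decrease $J^*$ geometrically in closed loop.

### C. Failure Under Incoherent Periodic Schedules

The counterexamples are first built as finite networks and then realized as plants.

A *network* has $n$ nodes, each with finitely many *actions*. An action is an affine function $Q(w)=g+P^{\mathsf T}w$ on $\mathbb R^n$ with $P\ge0$ and $\|P\|_1<1$. In a *run*, a minimizing action $Q_s^j$ at $w_j$ is chosen for every node $s$ and index $j$, and

$$w_{i+1}(s)=Q_s^{\tau(i)}(w_i). \tag{8}$$

Runs are bounded. Minimizing over the actions at each node defines a contraction in the maximum norm, with fixed point $w^*$.

Replace each action $Q$ at node $s$ by $w\mapsto Q(w+w^*-\mathbf 1)-w^*(s)+1$. This translates all runs by $\mathbf 1-w^*$ and preserves all choices. The resulting network is called *normalized*. It has $w^*=\mathbf 1$, and hence $g\ge1-\|P\|_1>0$. In particular, if every $\|P\|_1\le\bar\alpha<1$, then

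$$\|P\|_1\le\gamma g\quad\text{for all actions} \tag{9}$$

holds with $\gamma=\bar\alpha/(1-\bar\alpha)$.

The next lemma adapts the known correspondence between finite decision problems and positive systems with linear cost; see [13].

*Lemma 3.2:* Let a normalized network satisfy (9), and let $\Omega$ be a bounded set of nonnegative vectors. Write $V_w(x)=\sum_sw(s)|x_s|$. There is a piecewise linear plant satisfying Assumptions 1 and 2 and hypothesis (B), with $J^*(x)=\|x\|_1$, such that:

1) Every choice $(Q_s)$ of one action per node gives a law $v$ with $T_vV_w=V_{w'}$, where $w'(s)=Q_s(w)$.
2) For $w\in\Omega$, this law is greedy for $V_w$ if every $Q_s$ is minimizing at $w$. It is the only greedy law if the minimizing actions are unique.

*Proof:* Add to each node an action with $P=0$ and $g=M$, where $M$ exceeds all action values on $\Omega\cup\{\mathbf 1\}$. Number the actions at node $s$ from $0$, and introduce a control $u_{s,j}$ for each $j\ge1$. Split $|x_s|$ among the actions by

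$$m_{s,j}=\min\Bigl\{|u_{s,j}|,\ |x_s|-\sum_{1\le j'<j}m_{s,j'}\Bigr\},\qquad m_{s,0}=|x_s|-\sum_{j\ge1}m_{s,j}.$$

Define

$$F=\sum_{s,j}m_{s,j}P_{s,j},\qquad U=\sum_{s,j}m_{s,j}g_{s,j}+\sum_{s,\,j\ge1}|u_{s,j}-m_{s,j}| .$$

Both functions are Lipschitz and piecewise linear, and $U$ is positive definite. Every splitting of the $|x_s|$ is attained, with the last sum equal to zero, by $u_{s,j}=m_{s,j}$. Moreover,

$$U+V_w(F)=\sum_{s,j}m_{s,j}Q_{s,j}(w)+\sum_{s,\,j\ge1}|u_{s,j}-m_{s,j}| .$$

This proves 1), 2), and $TV_{\mathbf 1}=V_{\mathbf 1}$.

Every trajectory tends to zero, since $\|F\|_1\le\max\|P\|_1\cdot\|x\|_1$. Telescoping therefore gives $J^*=V_{\mathbf 1}$. Assumption 2 follows from (9), and the added action gives (B) with $\nu=1$. ∎

The main construction shows that an incoherent schedule can double a pulse. Let $\tau$ have period $q$, and fix a multiple $N$ of $q$ with $N>2d+q$. Let $\chi_t$ be the indicator function of $t+N\mathbb Z$.

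*Lemma 3.3:* Let $\tau$ be periodic and incoherent, and let $0<\beta<1$. There are actions at nodes $1,\dots,2N$, and an $N$-periodic sequence $w_i$ on nodes $0,\dots,2N$, such that:

1) The actions at node $s$ involve only nodes below $s$, and (8) holds at all nodes $s\ge1$.
2) $w_i(0)=\chi_0(i)$ and $w_i(2N)=2\beta^{2N}\chi_0(i)$.
3) All minimizing actions are unique, and they are the same at the indices $-d,\dots,0$.

*Proof:* *Step 1: A reformulation of incoherence.* For $s$ with $\ell_s>0$, put

$$B_s=\{\,i-s:\ i=\tau(s)\ \text{ or }\ \tau(i)=\tau(s)\,\}\subset[-d,d].$$

This set contains $0$ and depends only on $s$ modulo $q$. Let

$$I=\{s:\ N+d<s\le N+d+q,\ \ell_s>0\}.$$

For each $p\ge1$, condition (1) fails at some $s$. This means that $\ell_s>0$ and $-p\notin B_s$. Next, take any iteration with positive lag, and let $s$ be the last iteration with the same value of $\tau$. Then $\ell_s>0$, and $B_s$ has no positive element. Hence $\bigcap_{s\in I}B_s=\{0\}$. Since $N>2d$,

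$$\bigcap_{s\in I}(B_s+N\mathbb Z)=N\mathbb Z. \tag{10}$$

*Step 2: Construction with ties.* Define $N$-periodic functions by $f_s=\chi_0$ for $s<N$, $f_N=\chi_0+1$, and, for $s\ge N$,

$$f_{s+1}=\begin{cases}f_s\cdot\mathbf 1_{B_s+N\mathbb Z},&s\in I,\\ f_s,&s\notin I.\end{cases}$$

By (10), $f_{2N}=2\chi_0$. Put $w_i(s)=\beta^sf_s(i-s)$, so that 2) holds.

Give node $s+1$ the action $\beta w(s)$, with the constant $\beta^N$ added when $s+1=N$. For $s\in I$, call node $s+1$ a *gate*. Put $a=\tau(s)-N\in[1,d+q]$, and give the gate the second action

$$\beta^{s+1-a}f_s(-\ell_s)\,w(a).$$

Its coefficient is at most $\beta$, because $f_s(-\ell_s)\in\{0,1\}$.

At index $i$, the two actions of the gate have the values

$$\beta^{s+1}f_s(i-s)\qquad\text{and}\qquad\beta^{s+1}f_s(i-s)\chi_a(i).$$

Choose the first action at indices congruent to $a$ modulo $N$, and the second at all other indices. These choices are minimizing. Under (8), the gate outputs $\beta^{s+1}f_s(i-s)$ if $\tau(i)\equiv a$ or $i\equiv a$, and outputs zero otherwise. This is exactly $w_{i+1}(s+1)$, so 1) holds. Since $1\le a<N-d$, the choices agree at the indices $-d,\dots,0$.

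*Step 3: Removal of ties.* Prescribe new sequences of action values by adding $\epsilon(\chi_a-\tfrac12)$ to the values of the second action at each gate, leaving all other values unchanged. The choices of Step 2 are the unique minimizers of the prescribed values.

Let $\tilde w_i(0)=\chi_0(i)$. For $s\ge1$, let $\tilde w_{i+1}(s)$ be the prescribed value at index $i$ of the action chosen at index $\tau(i)$. Then $\tilde w=w+O(\epsilon)$, and $\tilde w=w$ except at gates. Nodes $0,\dots,N$ and $2N$ are not gates.

Consider an action $Q$ at a node above $N$. Its prescribed value minus $Q(\tilde w_i)$ is an $N$-periodic sequence of size $O(\epsilon)$. Since $\tilde w_i(t)=\beta^t\chi_t(i)$ for $t<N$, this sequence equals

$$\kappa+\sum_{t=0}^{N-1}\kappa_t\tilde w_i(t),$$

where $\kappa$ is its minimum and $0\le\kappa_t=O(\epsilon)$. Add $\kappa+\sum_t\kappa_tw(t)$ to $Q$. The modified actions take the prescribed values along $\tilde w$, and they have $\|P\|_1\le\beta+O(\epsilon)<1$ for small $\epsilon$. Thus $\tilde w$ satisfies 1)–3). ∎

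*Theorem 3.2:* Let $\tau$ be periodic and incoherent.

1) There are a piecewise linear plant satisfying (B), and a start satisfying (A), for which the exact iteration approaches a nonconstant periodic orbit. All greedy laws along the iteration are unique.
2) There is $\gamma$, depending only on $\tau$, with the following property. For all $\sigma>1$, $\theta\ge1$, and $R>0$, some plant satisfying Assumption 2 with this $\gamma$ admits a solution of (2), from the monotone start $V_0=\theta J^*$, such that $\limsup_iV_i(x)\ge RJ^*(x)$ at some $x\ne0$.

*Proof:* 1) Apply Lemma 3.3 with $2\beta^{2N}=1$, and identify node $2N$ with node $0$. This gives a network with a nonconstant periodic run $w_i$.

Choose $\bar\alpha\in(\max\|P\|_1,1)$. Add a node $*$ with the single action $\bar\alpha w(*)$, and add $(\bar\alpha-\|P\|_1)w(*)$ to every other action. The run extends with $w_i(*)=0$, and now every action has $\|P\|_1=\bar\alpha$.

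Adding a multiple of $\mathbf 1$ to a vector no longer changes any minimizer. By property 3) of Lemma 3.3, the run from the constant start $w_0+c\mathbf 1$ is therefore

$$w_i+c\,\bar\alpha^i\mathbf 1 .$$

For large $c$, the initial vector dominates both $w^*$ and its own greedy update. Normalize the network and apply Lemma 3.2.

2) Apply Lemma 3.3 with $2\beta^{2N}=3/2$. Connect $k$ copies in series, identifying the last node of each with node $0$ of the next. Multiply the constants $g$ in copy $j=0,\dots,k-1$ by $(\sigma-1)(3/2)^j$, and give the first node the single action $0$. The largest $\|P\|_1$ does not depend on $k$ or $\sigma$. After normalization, (9) thus holds with a fixed $\gamma$.

In the normalized network, the exact update of the first node is $1$. Replace this value by $\sigma$ at the positive indices divisible by $N$, and make no other error. The resulting sequence is bounded, so Lemma 3.2 turns it into a solution of (2).

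In the coordinates before normalization, the first node follows $(\sigma-1)\chi_0$ for $i\ge1$. The network is acyclic, the lags are bounded, and the minimizers in Lemma 3.3 are unique. By induction on the nodes, each node eventually follows its scaled periodic sequence. The last node therefore oscillates with amplitude $(\sigma-1)(3/2)^k$. Normalization preserves this amplitude, and the normalized values are positive. Take $k$ large, and let $x$ be the coordinate vector of the last node. ∎

*Remark 3.2:* The cycle in part 1) survives small changes of the initial weights, because the choices are unchanged and the differences contract. Part 1) also shows that the monotone initialization that protects the asynchronous scheme of [10] does not protect against actor delays. Part 2) rules out any bound in terms of $\gamma$, $\delta$, and $\sigma$, such as [1, Theorem 3.3].

*Corollary 3.1:* For a periodic schedule, the following are equivalent.

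1) The schedule is coherent.
2) The exact iteration converges to $J^*$ whenever (A) or (B) holds.
3) The exact iteration converges to $J^*$ whenever both hold.
4) The iteration (8) converges to the optimal cost on every finite discounted Markov decision problem, from all initial vectors.

*Proof:* Theorems 3.1 and 3.2 give the equivalence of 1)–3). A finite discounted problem is a network in which every $\|P\|_1$ equals the discount factor. The network in the proof of Theorem 3.2, part 1), has this form, so 4) implies 1).

Conversely, in such a network, adding a constant to the initial vectors changes no choice and has a vanishing effect on the run. We may thus assume that they dominate $w^*$. Then 4) follows from Lemma 3.2 and Theorem 3.1 under (B). ∎

### D. A Threshold for Arbitrary Schedules

Without delays, the convergence condition of [1] does not involve $\delta$. With arbitrary delays, it does.

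*Theorem 3.3:* Let $\sigma=1$ and $\delta>1$. If $\gamma^2\delta<1$, then $V_i\to J^*$ geometrically for every schedule. If $\gamma^2\delta>1$, there are a six-dimensional plant and initial functions, with these values of $\gamma$ and $\delta$, on which the iteration with alternating lags $2,4$ cycles.

*Proof:* In the exact iteration $V_i\ge J^*$, so $T_{v_j}J^*\le TV_j$. With $b_i$ as before, Lemma 3.1 gives

$$b_{i+1}\le(1+\alpha(b_i-1))\,(1+\alpha(b_{\tau(i)}-1)).$$

As long as the earlier $b_j$ are at most $\delta$, this implies

$$b_{i+1}-1\le\bigl(2\alpha+\alpha^2(\delta-1)\bigr)\max_{i-d\le j\le i}(b_j-1).$$

The factor is less than one exactly when $\gamma^2\delta<1$. The first claim follows by induction.

For the second claim we use a ring patterned after the example of [10]. Let $\gamma^2\delta>1$, and put $\delta'=1+\alpha(\delta-1)\in(1,\delta)$. Then

$$\delta'^2-\delta=\frac{(\delta-1)(\gamma^2\delta-1)}{(1+\gamma)^2}>0 .$$

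Take nodes and indices modulo $6$, and give node $s+1$ the actions

$$Q'(w)=1-\alpha+\alpha w(\tau(s)),\qquad Q''(w)=\frac{\delta\,(1+\gamma w(s))}{1+\gamma\delta}.$$

Since $Q'(\mathbf 1)=1<\delta/\delta'=Q''(\mathbf 1)$, the network is normalized. It satisfies (9) with equality.

Set $w_i(s)=\delta$ for $i\equiv s$, $w_i(s)=\delta'$ for $i\equiv s+\ell_s$, and $w_i(s)=1$ otherwise. Noting that $\ell_{\tau(s)}=\ell_s$, we find:

- for $i\equiv\tau(s)$, $Q''=\delta/\delta'<\delta'=Q'$;
- for $i\equiv s$, $Q'<\delta=Q''$;
- for all other $i$, $Q'=1<Q''$.

The map $\tau$ is a bijection modulo $6$, so $Q''$ is used exactly at the iterations $i\equiv s$. Node $s+1$ thus receives $\delta$ at index $s+1$, receives $\delta'$ at index $\tau(s)+1\equiv s+1+\ell_{s+1}$, and receives $1$ otherwise. Hence $w_i$ is a periodic run. Apply Lemma 3.2, with the initial functions given by $w_{-4},\dots,w_0$. ∎

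### E. Linear Systems With Quadratic Utility

The preceding examples switch between discrete actions. The next result shows that failure does not depend on switching.

*Theorem 3.4:* Let $0<\ell<h$ be integers. There are a periodic schedule with lags in $\{\ell,h\}$, a stable and controllable single-input linear system of order $2h$, a positive definite quadratic utility, and a quadratic constant start $V_0\ge J^*$, for which the exact iteration diverges exponentially.

*Proof:* *Step 1: The plant.* Write $x=(z_0,\dots,z_{h-1})$ with $z_j\in\mathbb R^2$, and read block indices modulo $h$. Let $e_1,e_2$ be the unit vectors of $\mathbb R^2$, and define $x^+=Ax+Bu$ by

$$z_0^+=G^{\mathsf T}z_1+e_1u,\qquad z_j^+=z_{j+1}\ \ (1\le j<h),\qquad G=\begin{pmatrix}1/8&1\\-1/2&0\end{pmatrix}.$$

The eigenvalues of $G$ have modulus $2^{-1/2}$, and $(G^{\mathsf T},e_1)$ is controllable. Hence $A$ is stable and $(A,B)$ is controllable.

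Let $W$ be the positive definite quadratic form with $W(x)-W(Ax)=\epsilon|x|^2$. For small $\epsilon>0$, the utility

$$U(x,u)=u^2+W(x)-W(Ax+Bu)$$

is positive definite. Telescoping gives $J^*=W$.

*Step 2: Reduction to a matrix recursion.* Consider a critic $W+z_j^{\mathsf T}Xz_j$ with $X\succeq0$.

If $j\ne0$, its greedy law is zero. An update with the zero law moves $X$ unchanged to block $j+1$.

If $j=0$, its greedy law is $u=-k(X)^{\mathsf T}G^{\mathsf T}z_1$, where $k(X)=Xe_1/(1+X_{11})$. An update with any law $u=-k^{\mathsf T}G^{\mathsf T}z_1$, including $k=0$, places in block $1$ the matrix

$$G\bigl[kk^{\mathsf T}+(I-ke_1^{\mathsf T})X(I-e_1k^{\mathsf T})\bigr]G^{\mathsf T}.$$

Start from $V_0=W+z_1^{\mathsf T}G\Pi_0G^{\mathsf T}z_1$. Use lag $\ell$ when $i+1\equiv h$ or $2h$ modulo $3h$, and lag $h$ otherwise. Then $h$ divides $\tau(i)+1$ only when $3h$ divides $i+1$. By induction, $V_i=W+z_{i+1}^{\mathsf T}X_iz_{i+1}$, and the zero law is used at all other iterations. Consequently $X_{3ht}=G\Pi_tG^{\mathsf T}$, where

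$$\begin{aligned}\Pi_{t+1}&=kk^{\mathsf T}+(I-ke_1^{\mathsf T})\,G^3\Pi_t(G^3)^{\mathsf T}(I-e_1k^{\mathsf T}),\\ k&=k\bigl(G^2\Pi_t(G^2)^{\mathsf T}\bigr).\end{aligned} \tag{11}$$

*Step 3: Growth.* Suppose that $\Pi_t\succeq0$, $(\Pi_t)_{11}\le2$, and $(\Pi_t)_{22}=\Lambda$. The off-diagonal entry is at most $\sqrt{2\Lambda}$ in modulus. Hence, as $\Lambda\to\infty$, we have $\Pi_t/\Lambda\to e_2e_2^{\mathsf T}$ uniformly over such matrices. Direct calculation gives

$$G^2e_2=(1/8,\,-1/2)^{\mathsf T},\qquad G^3e_2=(-31/64,\,-1/16)^{\mathsf T}.$$

It follows, again uniformly, that

$$k\to(1,-4)^{\mathsf T},\qquad 1-k_1=O(1/\Lambda),\qquad (I-ke_1^{\mathsf T})G^3e_2\to-2e_2 .$$

By (11),

$$(\Pi_{t+1})_{11}=k_1^2+(1-k_1)^2O(\Lambda)\to1,\qquad (\Pi_{t+1})_{22}/\Lambda\to4 .$$

So there is $\Lambda_0$ such that $\Lambda\ge\Lambda_0$ implies $(\Pi_{t+1})_{11}\le2$ and $(\Pi_{t+1})_{22}\ge3\Lambda$. Taking $\Pi_0=\Lambda_0e_2e_2^{\mathsf T}$ gives $(\Pi_t)_{22}\ge3^t\Lambda_0$. Since $G$ is invertible, the critics grow exponentially. ∎

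## IV. IMPLEMENTATION OF THE ACTION AND CRITIC UPDATES

### A. Control Laws Delivered in Order

Usually an older law never replaces a newer one, so $\tau$ is nondecreasing.

*Corollary 4.1:* A nondecreasing periodic schedule is coherent if and only if its lag is constant, or every newly installed law has lag at most one.

*Proof:* The second alternative is (1) with $p=1$, and a constant lag is clearly coherent. Suppose (1) holds with $p\ge2$. All lags are multiples of $p$, and $\ell_{i+1}\le\ell_i+1$ because $\tau$ is nondecreasing. So the lags are nonincreasing. Being periodic, they are constant. ∎

Suppose that the action network copies the critic every $m$ iterations and delivers its law $L$ iterations later. Then

$$\tau(i)=m\left\lfloor\frac{i-L}{m}\right\rfloor ,$$

which is coherent **if and only if $m=1$ or $L\le1$**. The implementation in [1] has $m=L=1$, so Theorem 3.1 applies to it under (A) or (B) and the two-sided error model (2).

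### B. Lags From a Known Set

Sometimes only the possible values of the lag are known.

*Corollary 4.2:* Let $\mathcal L$ be a finite set of lags. The exact iteration converges on all controllable linear quadratic problems, for all schedules with lags in $\mathcal L$ and all initial functions of Section III-A, if and only if $\mathcal L$ has at most one positive element.

*Proof:* If $\mathcal L\subseteq\{0,p\}$, every such schedule satisfies (1), and Theorem 3.1 applies under (B). Otherwise Theorem 3.4 applies. ∎

## V. EXAMPLES

*Example 5.1:* Let $m=L=2$, so that the lags alternate between $2$ and $3$. Then $B_s=\{-2,0,1\}$ for even $s$, and $B_s=\{-3,-1,0\}$ for odd $s$. With $N=10$, the construction of Lemma 3.3 adds a constant and passes through two gates:

$$\chi_0\ \longrightarrow\ \chi_0+1\ \longrightarrow\ \chi_{-2}+2\chi_0+\chi_1\ \longrightarrow\ 2\chi_0 .$$

The proof of Theorem 3.2 then gives a cycle on a Markov decision problem with $21$ states, for every discount factor in $(2^{-1/20},1)$. Reducing either $m$ or $L$ to one restores convergence.

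*Example 5.2:* Take the fourth-order system and the start of Theorem 3.4, with $\ell=1$ and $h=2$. Consider three nondecreasing schedules.

| Lags over one period | Coherent | Exact iteration |
|---|---|---|
| 2, 2, 2, 2, 2, 2 | yes, $p=2$ | converges geometrically |
| 2, 1, 2, 1, 2, 2 | no | diverges exponentially |
| 2, 1, 2, 1, 2, 1 | yes, $p=1$ | converges geometrically |

The divergent schedule lies entrywise between the two convergent ones. Thus, making the actor fresher at some iterations can destroy convergence.

## VI. CONCLUSION

For periodic actor delays, condition (1) is necessary and sufficient for convergence on all the plants considered, given a monotone start or uniform finite-time controllability. For monotone starts, it also decides whether small relative errors admit a bound that is uniform over the plants. Sufficiency holds for nonperiodic schedules as well, but necessity has been proved only for periodic ones. On linear quadratic problems, the safe sets of lags have been determined. Whether every incoherent periodic schedule fails on some linear quadratic problem remains open.

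## REFERENCES

[1] D. Liu and Q. Wei, "Finite-approximation-error-based optimal control approach for discrete-time nonlinear systems," *IEEE Trans. Cybern.*, vol. 43, no. 2, pp. 779–789, 2013.

[2] A. Al-Tamimi, F. L. Lewis, and M. Abu-Khalaf, "Discrete-time nonlinear HJB solution using approximate dynamic programming: Convergence proof," *IEEE Trans. Syst., Man, Cybern. B*, vol. 38, no. 4, pp. 943–949, 2008.

[3] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Autom. Control*, vol. 51, no. 8, pp. 1249–1260, 2006.

[4] A. Heydari, "Theoretical and numerical analysis of approximate dynamic programming with approximation errors," arXiv:1412.6095.

[5] R. Postoyan, M. Granzotto, L. Buşoniu, B. Scherrer, D. Nešić, and J. Daafouz, "Stability guarantees for nonlinear discrete-time systems controlled by approximate value iteration," in *Proc. 58th IEEE Conf. Decision and Control*, 2019.

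[6] M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu, and J. Daafouz, "Value iteration with stopping criterion: Finite iterations, stability, and near-optimality guarantees," arXiv:2606.23229.

[7] M. L. Puterman and M. C. Shin, "Modified policy iteration algorithms for discounted Markov decision problems," *Management Science*, vol. 24, no. 11, pp. 1127–1137, 1978.

[8] B. Scherrer, M. Ghavamzadeh, V. Gabillon, B. Lesner, and M. Geist, "Approximate modified policy iteration and its application to the game of Tetris," *J. Mach. Learn. Res.*, vol. 16, pp. 1629–1676, 2015.

[9] D. P. Bertsekas, *Abstract Dynamic Programming*, 2nd ed. Athena Scientific, 2018, Secs. 2.5–2.6.

[10] R. J. Williams and L. C. Baird, "Analysis of some incremental variants of policy iteration: First steps toward understanding actor-critic learning systems," Northeastern Univ., Tech. Rep. NU-CCS-93-11, 1993.

[11] D. P. Bertsekas and H. Yu, "Distributed asynchronous policy iteration in dynamic programming," in *Proc. Allerton Conf. Communication, Control, and Computing*, 2010.

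[12] H. Na and D. Lee, "Geometric convergence of a single-loop actor-critic iteration for discrete-time LQR," arXiv:2612.43293.

[13] Y. Li and D. P. Bertsekas, "Semilinear dynamic programming: Analysis, algorithms, and certainty equivalence properties," arXiv:2501.04668.
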